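# Sequential Fair Resource Allocation without Historical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier divides a fixed budget among $N$ agents, each of whom may request the resource repeatedly over $T$ time steps. It aims to match the Nash Social Welfare (NSW) attainable in hindsight. Existing algorithms for this problem are given demand forecasts. We ask how much is lost when the supplier must learn while it allocates. If each agent has its own unknown stationary demand distribution, the minimax loss in log-NSW per agent is

$$\Theta\Big(\frac1{\ln N}+\frac1{\sqrt T}\Big).$$

In contrast, the loss is polynomially small in $N$ if agents never return, or if one past horizon has been recorded. We also interpolate between these cases: for $T\ge N$, a record covering a small fraction $\varepsilon$ of a horizon gives loss $N^{-\Theta(\varepsilon)}/\ln N$. The slow rate arises because learning the water level contains the unseen species problem. Our algorithm, CAPE, uses a new extrapolation estimator that handles arbitrary real-valued requests, with no boundedness, moment or non-degeneracy assumption.

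## 1 Introduction

Food banks, warehouses and trading desks ration a limited stock among clients who come back. Hassanzadeh et al. [2023] model this with agents that make several requests over a horizon, and judge fairness by the NSW of the cumulative allocations. The hindsight optimum serves every agent up to a common water level. Their algorithms, SAFFE and SAFFE-D, predict this level from the means and variances of future demands, which are assumed to come from historical data.

A new service has no such data. In standard online allocation this matters little: early arrivals are a random sample of the population, and prices can be learned from them [Devanur and Hayes, 2009; Agrawal et al., 2014]. Returning agents might seem to make learning easier still, since each is observed many times.

However, the water level depends on how the *total* demand of an agent is distributed across the population. Early observations mainly show the frequent visitors, and say little about how many rare visitors are still to come. Meanwhile, some rare visitors are making their only request, and mistakes in serving them cannot be repaired. This raises the question of this paper: **what is historical data worth when agents return?**

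**Contributions.** We determine the minimax loss without history up to a constant factor. We do so both for log-NSW and for the normalized mean deviation from hindsight used by Hassanzadeh et al. The table gives the loss per agent.

| Demands | History | Worst-case loss |
|---|---|---|
| Stationary, returning agents | none | $\Theta(1/\ln N+1/\sqrt T)$ |
| Stationary, returning agents, $T\ge N$ | $\varepsilon T$ steps, $\varepsilon$ small | $N^{-\Theta(\varepsilon)}/\ln N$ |
| Arbitrary independent agents | one horizon | $O(\sqrt{\ln N/N})$ |
| One visit per agent, at a random time | none | $O((\ln N)^{3/2}/\sqrt N)$ |

The first two rows are the main results. The upper bounds combine two tools. The first shows that, under rising caps, the final loss is at most the *time average* of the estimation errors. The second predicts the population's capped demand over $T$ steps from far fewer steps, uniformly over all demand distributions. The lower bounds hold even when all requests have the same size.

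## 2 Problem Formulation

The supplier holds $B$ units of a divisible resource. We rescale so that $B=N$. At step $t\in\{1,\dots,T\}$ it observes demands $X_i^t\ge0$ and irrevocably allocates $A_i^t\in[0,X_i^t]$ to each agent $i$. The total allocation may not exceed $B$. Write

$$D_i=\sum_{t=1}^T X_i^t,\qquad A_i=\sum_{t=1}^T A_i^t .$$

The utility of agent $i$ is $A_i$, and all agents have equal weight.

**Notation.** We write $(x)^+=\max\{x,0\}$ and $\mathrm i=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants. Let

$$K=\min\{\ln N,\sqrt T\},\qquad Q(x)=\frac{x}{T}\min\{\ln N,x\},\qquad \beta=\sqrt{\frac{2\ln N}{N}}.$$

### 2.1 Demands and History

Agent $i$ has an arbitrary unknown distribution $P_i$ on $[0,\infty)$. The variables $X_i^t\sim P_i$, for $1\le i\le N$ and $1-h\le t\le T$, are independent. The $h$ steps with $t\le0$ form the *history*, which the supplier sees in advance. A policy knows $N$ and $T$ and may be randomized. Bernoulli arrivals with random request sizes are a special case of this model.

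### 2.2 Fairness Metrics

Let $A_i^\star$ be the hindsight allocation of Section 3. Define

$$L=\frac1N\sum_{i:D_i>0}\ln\frac{A_i^\star}{A_i},\qquad L'=\frac1N\sum_{i:D_i>0}\frac{|A_i-A_i^\star|}{A_i^\star}.$$

Both are nonnegative. The expectation $\mathbb EL$ is the log-NSW loss per agent, and $\mathbb EL'$ is the normalized $\Delta\mathbf A^{\rm mean}$ of Hassanzadeh et al. Agents without demand are omitted from all sums of logarithms and ratios.

Let $R(N,T,h)$ be the infimum over policies of the supremum of $\mathbb EL$ over $P_1,\dots,P_N$. Define $R'(N,T,h)$ in the same way from $L'$.

## 3 Offline (Hindsight) Setting

NSW is maximized by water-filling:

$$A_i^\star=\min\{D_i,\mu\},\qquad \mu=\sup\Big\{x:\sum_i\min\{D_i,x\}\le N\Big\}\in[1,\infty].$$

We describe a cap $1/p$ by its *price* $p\in(0,1]$, and set

$$H_D(p)=\frac1N\sum_i\min\{pD_i,1\},\qquad H(p)=\mathbb EH_D(p).$$

Serving every agent up to $1/p$ uses $NH_D(p)/p$ units. This is affordable exactly when $H_D(p)\le p$, and in that case $\min\{D_i,1/p\}\le A_i^\star$ for all $i$.

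**Lemma 1 (Loss of a fixed cap).** For every $p\in(0,1]$,

$$\frac1N\sum_i\ln\frac{A_i^\star}{\min\{D_i,1/p\}}\le p-H_D(p).$$

*Proof.* The value $a_i=\min\{D_i,1/p\}$ maximizes $\ln a-pa$ over $0<a\le D_i$. Hence $\ln(A_i^\star/a_i)\le pA_i^\star-pa_i$. Sum over $i$ and use $\sum_iA_i^\star\le N$. ∎

## 4 Sequential Setting: The CAPE Algorithm

Our algorithm is *Caps Adjusted by Population Extrapolation* (CAPE). It starts with the equal share as its cap, and raises the cap whenever the data certify that a higher one is affordable.

### 4.1 Rising Caps

Let $\mathcal G=\{1/N,2/N,\dots,1\}$. Fix at most $N$ *update steps*, including $t=1$, and let $u(t)$ be the last update step at or before $t$. At an update step the algorithm uses an estimate $\widehat H_t$ of $H$ and a deterministic error radius $\eta_t$.

> **Algorithm 1: CAPE**
>
> Initialize $p=1$ and $S_i=0$ for all $i$. For $t=1,\dots,T$:
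>
> 1. Observe the demands $X_i^t$.
> 2. At an update step, set $p\leftarrow\min\big(\{p\}\cup\{q\in\mathcal G:\widehat H_t(q)+\eta_t+\beta+1/N\le q\}\big)$.
> 3. Let $S_i'=\min\{S_i+X_i^t,1/p\}$ for all $i$.
> 4. If $\sum_i\max\{S_i',1/N\}>N$, enter *fallback mode* permanently.
> 5. In fallback mode, replace $S_i'$ by $\max\{S_i,\min\{S_i+X_i^t,1/N\}\}$.
> 6. Allocate $A_i^t=S_i'-S_i$ and set $S_i\leftarrow S_i'$.

The fallback keeps the policy feasible, and the logarithms finite, when an estimate fails.

**Proposition 1 (From estimation to allocation).** Suppose the agents are independent and each sequence $(X_i^1,\dots,X_i^T)$ is exchangeable. Suppose also that, for every update step $t$ and every $q\in\mathcal G$,

$$\Pr\big(|\widehat H_t(q)-H(q)|>\eta_t\big)\le2N^{-4}.\tag{1}$$

Then CAPE is feasible on every sample path, and

$$\max\{\mathbb EL,\mathbb EL'\}\le\frac1T\sum_{t=1}^T\min\{1,2\eta_{u(t)}\}+\beta+\frac{10}N .$$

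If $t=1$ is the only update step, exchangeability is not needed.

*Proof.* The details are in Appendix A. Under rising caps, an agent receives at least a demand-weighted average of what each cap alone would give it. Exchangeability turns this into a time average, and Lemma 1 bounds each term. ∎

### 4.2 Extrapolating Capped Demand

We now estimate $\mathbb E(1-pD)^+$ for one agent from $s$ observations $X^1,\dots,X^s$, where $1\le s\le T$. A single agent's estimate may be very noisy. It needs only a small bias and a moderate range, because we average it over $N$ agents.

Fix $p>0$ and $M\ge1$, and put $\rho=s/(2T)$. Independently draw

- $\omega\in\mathbb R$ with density $\dfrac{1-\cos\omega}{\pi\omega^2}$,
- $y\in\mathbb R$ with density $\dfrac{\sin\pi\rho}{2\rho(\cosh\pi y+\cos\pi\rho)}$,
- $n\sim\mathrm{Poisson}(s/2)$.

For $\operatorname{Re}z>0$ let

$$\varphi_z(x)=1-\frac{2}{z+\mathrm i\rho\cot(\omega px/2)},$$

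with $\varphi_z(x)=1$ when $\omega px\in2\pi\mathbb Z$. Set $Z=0$ if $n>s$, and otherwise

$$Z=\operatorname{Re}\Big[\rho M^{1-\rho+\mathrm iy}\prod_{j=1}^n\varphi_{1+\mathrm iy}(X^j)\Big].\tag{2}$$

**Theorem 1 (Extrapolation with arbitrary request sizes).** Let $X^1,\dots,X^T$ be i.i.d. with any distribution on $[0,\infty)$, and let $D$ be their sum. Then $|Z|\le M/2$, and

$$\big|\mathbb EZ-\mathbb E(1-pD)^+\big|\le M^{-s/(2T)}+Me^{-s/6}+T^{-1/2}.$$

*Proof.* The details are in Appendix B. Fourier inversion and Poissonization reduce the target to the value $G(\rho)$ of a bounded holomorphic function on the right half-plane. On the line $\operatorname{Re}z=1$, the factors $\varphi_z$ have modulus one, so $G$ is easy to estimate there. The Poisson formula for a strip carries the estimate from that line to $\rho$. ∎

CAPE updates at the steps $1,1+k,1+2k,\dots$, where $k=\lceil T/N\rceil$. At such a step it uses the latest $s=\min\{h+t,T\}$ observations of each agent and takes

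$$M=e^{\min\{s,\ln N\}/8},\qquad \widehat H_t(p)=1-\frac1N\sum_iZ_i,\qquad \eta_t=4e^{-Q(s)/24}+T^{-1/2}.\tag{3}$$

Here $Z_i$ is the estimator (2) for agent $i$, computed with independent random draws.

## 5 On the Optimality of CAPE

**Theorem 2 (Upper bound).** For $N\ge3$, $0\le h\le T$ and all $P_1,\dots,P_N$, CAPE with the choices (3) satisfies

$$\max\{\mathbb EL,\mathbb EL'\}\le C\Big(\frac{e^{-Q(h)/96}}{K}+\frac1{\sqrt T}\Big).$$

*Proof.* Appendix C verifies (1) and sums the radii. Apart from the term $T^{-1/2}$, they decay exponentially on the time scale $T/K$. ∎

**Theorem 3 (Lower bound).** There are absolute constants $n_0$ and $\varepsilon_0>0$ with the following property. If $N,T\ge n_0$ and $0\le h\le\varepsilon_0T$, then for every policy there are distributions $P_i$ supported on $\{0,4\}$ such that

$$\min\{\mathbb EL,\mathbb EL'\}\ge \frac{c\,e^{-CQ(h)}}{K}.$$

*Proof.* Appendix D constructs two populations that have different water levels but cannot be distinguished through step $\lceil T/K\rceil$. In both, $\Omega(N/K)$ agents visit during this window and never return. In one of the two, a constant fraction of these agents is served incorrectly. ∎

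**Corollary 1 (The value of history).** Let $N,T\ge n_0$. Then $R(N,T,0)$ and $R'(N,T,0)$ are both

$$\Theta\Big(\frac1{\ln N}+\frac1{\sqrt T}\Big).$$

If also $T\ge N$ and $h=\varepsilon T$ with $0\le\varepsilon\le\varepsilon_0$, then $R(N,T,h)$ and $R'(N,T,h)$ both lie between $cN^{-C\varepsilon}/\ln N$ and $CN^{-\varepsilon/96}/\ln N$.

*Proof.* The first claim follows from $Q(0)=0$. For the second, $T\ge N$ gives $K=\ln N$ and $|Q(h)-\varepsilon\ln N|\le(\ln N)^2/T\le1$. Also, $T^{-1/2}=O(N^{-\varepsilon/96}/\ln N)$. ∎

These statements concern rates. We have not optimized the constants, and the proof gives a very large $n_0$.

## 6 Other Demand Processes

The logarithmic rate needs both returning agents and a lack of history. Removing either gives a polynomial rate.

**Proposition 2.** Assume that the agents are independent.

(a) Let each agent's demands have any joint distribution over time. Suppose the supplier sees one independent past horizon with the same distribution. Then a policy achieves $\mathbb EL,\mathbb EL'=O(\sqrt{\ln N/N})$.

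(b) Let each agent make one request, with an arbitrary unknown size distribution, at a uniformly random step independent of the size. Then a policy with no history achieves $\mathbb EL,\mathbb EL'=O((\ln N)^{3/2}/\sqrt N)$.

*Proof.* For (a), let $D_i'$ be the past totals. Update only at $t=1$, with $\widehat H_1(p)=\frac1N\sum_i\min\{pD_i',1\}$ and $\eta_1=\beta$. Hoeffding's inequality gives (1), so Proposition 1 applies.

For (b), use the update steps of Section 4.2 and the unbiased estimate

$$\widehat H_t(p)=\frac{T}{tN}\sum_i\min\Big\{p\sum_{\tau\le t}X_i^\tau,\,1\Big\}.$$

Hoeffding's inequality gives (1) with $\eta_t=\beta T/t$. By Proposition 1 and inequality (6) of Appendix C, the loss is at most $\int_0^1\min\{1,2\beta/x\}\,dx+\beta+11/N$. ∎

Thus a worst-case loss of $\alpha$ per agent requires $e^{\Omega(1/\alpha)}$ agents without history. With one recorded horizon, $O(\alpha^{-2}\ln(1/\alpha))$ agents suffice.

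## 7 Related Work

Sequential rationing with one request per agent and distributional information is studied by Lien et al. [2014], Sinclair et al. [2020; 2022] and Manshadi et al. [2023]. The closest work is Hassanzadeh et al. [2023], whose model of returning agents we use. Their gap bound assumes known means and variances, and they examine forecast errors experimentally. We know of no earlier minimax result for this model with unknown distributions.

When i.i.d. *items* arrive for a fixed set of agents, Balseiro and Xia [2022] obtain average welfare regret $O(1/T)$ with a known distribution. Yang et al. [2026] show that not knowing the distribution costs at most logarithmic factors in that setting. Our results show that the cost is much larger when many agents return to a fixed stock. CAPE's conservative price updates follow the online learning approach of Agrawal et al. [2014] and resemble the lower guardrail of Sinclair et al. [2022]. Proposition 2(a) belongs to the literature on allocation from samples; see Faw et al. [2026].

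Predicting the number of unseen species goes back to Good and Toulmin [1956]. Orlitsky et al. [2016] and Valiant and Valiant [2016] showed that extrapolation by a logarithmic factor is possible, and Orlitsky et al. proved this range optimal. Hao and Li [2020] treat species with a prescribed multiplicity. Polyanskiy and Wu [2019] found the optimal exponent using complex analysis, and Eriksson [2026] sharpened the logarithmic factors.

We borrow the use of complex interpolation from Polyanskiy and Wu, and the moment-matching method from Wu and Yang [2019]. Integral transforms were used for capped sums in data sketching by Cohen [2017]. The species results concern occurrence counts, and Theorem 1 does not improve their exponents. Its contribution is to cover capped sums of arbitrary real requests, with a different unknown distribution for every agent.

## 8 Conclusions

When agents return, fair allocation without history has minimax loss $\Theta(1/\ln N+1/\sqrt T)$ per agent. The loss is incurred during an initial window in which the water level cannot be identified. For long horizons, any fixed fraction of a past horizon restores a polynomial rate.

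Two questions remain. The additive $T^{-1/2}$ in Theorem 2 is necessary when $h=0$, but we do not know whether it can be removed when the history is long and $T$ is much smaller than $N$. We also do not know the exact exponent of $N$ in Corollary 1.

---

# Supplementary Materials

## A Detailed Proof of Proposition 1

**Lemma 2 (Rising caps).** Let $0<c_1\le\dots\le c_T$, let $X^t\ge0$, and suppose $D=\sum_tX^t>0$. If $S^0=0$ and $S^t=\min\{S^{t-1}+X^t,c_t\}$, then

$$S^T\ge\sum_{t=1}^T\frac{X^t}{D}\min\{D,c_t\}.$$

*Proof.* Let $W^t$ be the sum of the first $t$ terms on the right. Then $W^t\le W^{t-1}+X^t$. Since the caps are nondecreasing, also $W^t\le c_t$. Induction gives $W^t\le S^t$. ∎

The lemma holds on each sample path, so the caps may depend on the data.

**Feasibility.** The inequality $\sum_i\max\{S_i,1/N\}\le N$ holds initially. Line 4 preserves it in normal mode, and fallback allocations do not change its left side. The caps never decrease, so every allocation lies in $[0,X_i^t]$.

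In both modes, induction shows that $S_i$ is at least the smaller of $1/N$ and the demand of agent $i$ so far. Therefore

$$\min\{D_i,1/N\}\le A_i\le\min\{D_i,N\},\qquad \min\{D_i,1\}\le A_i^\star\le\min\{D_i,N\}.$$

It follows that $L\le2\ln N\le N$ and $L'\le N$ on every path.

**The good event.** Let $\mathcal E$ be the event that $|\widehat H_t(q)-H(q)|\le\eta_t$ and $|H_D(q)-H(q)|\le\beta$ for all update steps $t$ and all $q\in\mathcal G$. By (1), Hoeffding's inequality and a union bound,

$$\Pr(\mathcal E^c)\le2(N^2+N)N^{-4}\le4N^{-2}.$$

Let $p_t$ be the price used at step $t$. On $\mathcal E$, either $p_t=1$ or $H_D(p_t)+1/N\le p_t$. In the first case the sum in line 4 is at most $N$. In the second it is at most

$$\frac{NH_D(p_t)}{p_t}+1\le N-\frac1{p_t}+1\le N.$$

So the fallback is never entered on $\mathcal E$. Every cap used is affordable, which gives $A_i\le A_i^\star$. Since $1-x\le-\ln x$, we have $L'\le L$ on $\mathcal E$.

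**Deterministic comparison prices.** Let $q_t$ be the smallest $q\in\mathcal G$ such that

$$H(q)+2\eta_{u(t)}+\beta+1/N\le q,$$

and let $q_t=1$ if there is none. On $\mathcal E$, any such $q$ passes the test in line 2, so $p_t\le q_t$. Moreover,

$$q_t-H(q_t)\le\min\{1,2\eta_{u(t)}\}+\beta+2/N.\tag{4}$$

To see this, first note that the left side is at most $1$, and that (4) is trivial if $q_t=1/N$. If no grid point qualifies, use the failure of $q=1$. Otherwise use the failure of $q_t-1/N$ and the monotonicity of $H$.

**Averaging over time.** Define

$$U=\frac1N\sum_{i:D_i>0}\sum_{t=1}^T\frac{X_i^t}{D_i}\ln\frac{A_i^\star}{\min\{D_i,1/q_t\}}.$$

Lemma 2, the inequality $p_t\le q_t$ and the concavity of the logarithm give $L\le U$ on $\mathcal E$. On every path $|U|\le\ln N$, because both terms of each ratio lie between $\min\{D_i,1\}$ and $\min\{D_i,N\}$. Hence

$$\max\{\mathbb EL,\mathbb EL'\}\le\mathbb EU+(N+\ln N)\cdot4N^{-2}\le\mathbb EU+8/N.$$

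Each logarithm in $U$ is a function of $D_1,\dots,D_N$. By independence and exchangeability, $\mathbb E[X_i^t/D_i\mid D_1,\dots,D_N]=1/T$ when $D_i>0$. Lemma 1 therefore gives

$$\mathbb EU\le\frac1T\sum_{t=1}^T\big(q_t-H(q_t)\big),$$

and (4) completes the proof. If there is only one update step, $q_t$ is constant, and the last display follows directly from $\sum_tX_i^t/D_i=1$. ∎

## B Detailed Proof of Theorem 1

Extend the observations to an infinite i.i.d. sequence.

**Poissonization.** Let $g(j)=\mathbb E\min\{p(X^1+\dots+X^j),1\}$. The increments of $g$ are nonnegative and nonincreasing, because $x\mapsto\min\{x,1\}$ is nondecreasing and concave. Since $g(0)=0$ and $g\le1$, it follows that $|g(j)-g(T)|\le|j-T|/T$.

Let $\widetilde D$ be the sum of an independent $\mathrm{Poisson}(T)$ number of observations. Then

$$\big|\mathbb E(1-p\widetilde D)^+-\mathbb E(1-pD)^+\big|\le T^{-1/2}.\tag{5}$$

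**Fourier inversion.** The Fejér density of $\omega$ has characteristic function $(1-|x|)^+$. Since $\widetilde D\ge0$,

$$\mathbb E(1-p\widetilde D)^+=\mathbb E_\omega\operatorname{Re}\exp\big(T\,\mathbb E_X[e^{\mathrm i\omega pX}-1]\big).$$

**A holomorphic family.** Fix $\omega$ and define

$$G(z)=\exp\Big(\frac s2\,\mathbb E_X[\varphi_z(X)-1]\Big),\qquad \operatorname{Re}z>0.$$

It has three properties.

1. $G$ is holomorphic and $|G|\le1$. Indeed, $|\varphi_z-1|\le2/\operatorname{Re}z$ and $\operatorname{Re}(\varphi_z-1)\le0$.

2. $G(\rho)=\exp(T\,\mathbb E_X[e^{\mathrm i\omega pX}-1])$. Indeed, the identity $2/(1+\mathrm i\cot(\theta/2))=1-e^{\mathrm i\theta}$ gives $\varphi_\rho(x)-1=(e^{\mathrm i\omega px}-1)/\rho$, and $s/(2\rho)=T$.

3. $|\varphi_{1+\mathrm iy}(x)|=1$. Indeed, this number is either $1$ or of the form $(-1+\mathrm ia)/(1+\mathrm ia)$ with $a$ real.

Property 3 gives $|Z|\le\rho M\le M/2$. The Poisson generating function gives $\mathbb E_{n,X}\prod_{j\le n}\varphi_z(X^j)=G(z)$. Together with Property 3 and the Chernoff bound, this yields

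$$\Big|\mathbb E_{n,X}\Big[\mathbb 1\{n\le s\}\prod_{j\le n}\varphi_{1+\mathrm iy}(X^j)\Big]-G(1+\mathrm iy)\Big|\le\Pr(n>s)\le(e/4)^{s/2}\le e^{-s/6}.$$

**Interpolation across the strip.** We use the Poisson formula for a strip [Widder, 1961]. A bounded holomorphic function $F$ on $0<\operatorname{Re}z<1$ has boundary values almost everywhere, and $F(\rho)$ is their average under harmonic measure. The left line has mass $1-\rho$. The right line has mass $\rho$, with density

$$\frac{\sin\pi\rho}{2(\cosh\pi y+\cos\pi\rho)}$$

at the point $1+\mathrm iy$.

Apply this to $F(z)=M^{z-\rho}G(z)$. By Property 1, its boundary values on the left line have modulus at most $M^{-\rho}$. Hence

$$\Big|G(\rho)-\rho\,\mathbb E_y\big[M^{1-\rho+\mathrm iy}G(1+\mathrm iy)\big]\Big|\le M^{-\rho}.$$

The last two estimates give

$$\big|\mathbb E[Z\mid\omega]-\operatorname{Re}G(\rho)\big|\le M^{-\rho}+Me^{-s/6}.$$

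Average over $\omega$, and apply Property 2, the Fourier formula and (5). ∎

## C Detailed Proof of Theorem 2

The ratio $Q(x)/x$ is nondecreasing. From this and the definition of $Q$,

$$Q(x+x')\ge Q(x)+Q(x'),\qquad Q(2x)\le4Q(x),\qquad Q(T/K)=1.$$

Also, $Q(s)\le\min\{s,\ln N\}$ for $s\le T$.

**The radii are valid.** The $Z_i$ are independent and lie in an interval of length $M$. By Hoeffding's inequality, their average is within $M\beta$ of its mean, except with probability $2N^{-4}$. The choice of $M$ in (3) gives

$$M^{-s/(2T)}=e^{-Q(s)/16},\qquad Me^{-s/6}\le e^{-s/24},\qquad M\beta\le N^{1/8}\beta\le2N^{-1/4}.$$

These three terms sum to at most $4e^{-Q(s)/24}$. Since $\min\{x,1\}=1-(1-x)^+$, Theorem 1 proves (1).

**Summing the radii.** We have $u(t)\ge t-k+1$ and $(k-1)/T\le1/N$. Hence every nonincreasing function $f$ with values in $[0,1]$ satisfies

$$\frac1T\sum_{t=1}^Tf(u(t))\le\frac1N+\frac1T\sum_{t=1}^Tf(t).\tag{6}$$

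Since $s=\min\{h+t,T\}\ge(h+t)/2$, we have $Q(s)\ge(Q(h)+Q(t))/4$. Therefore

$$\eta_t\le4e^{-Q(h)/96}e^{-Q(t)/96}+T^{-1/2}.$$

For $x\ge T/K$ we have $Q(x)\ge xK/T$, so

$$\frac1T\sum_{t=1}^Te^{-Q(t)/96}\le\frac1T\int_0^\infty e^{-Q(x)/96}\,dx\le\frac{97}{K}.$$

Proposition 1 and (6) now bound both losses by

$$8e^{-Q(h)/96}\Big(\frac{97}K+\frac1N\Big)+\frac2{\sqrt T}+\beta+\frac{10}N.$$

Since $Q(h)\le\ln N$ and $K\le\ln N$, the terms involving $\beta$ and $1/N$ are $O(e^{-Q(h)/96}/K)$. ∎

## D Detailed Proof of Theorem 3

**Lemma 3 (Two priors).** Let $d\ge1$ be an integer and $\bar r\in(0,1]$. Put $\Lambda=\bar rT$ and $\ell=4+32d^2/\Lambda$, and assume $\ell\le\Lambda/2$. Then there are probability measures $\pi_0,\pi_1$ on $[0,\bar r]$ with equal moments up to order $d$ such that

$$\int(1-r)^T\,d(\pi_0-\pi_1)\ge2e^{-\ell}.$$

*Proof.* Suppose a polynomial $g$ of degree at most $d$ is within $e^{-\ell}$ of $(1-r)^T$ on $[0,\bar r]$. Let $r_0=\ell/T\le\bar r/2$. Then $|g|\le2e^{-\ell}$ on $[r_0,\bar r]$.

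Among polynomials of degree at most $d$ bounded by $1$ on $[-1,1]$, the Chebyshev polynomial $C_d$ has the largest modulus at every real point outside that interval. It satisfies $C_d(1+x)\le e^{d\sqrt{2x}}$ for $x\ge0$. Therefore

$$|g(0)|\le2e^{-\ell}C_d\Big(\frac{\bar r+r_0}{\bar r-r_0}\Big)\le2e^{-\ell+d\sqrt{8\ell/\Lambda}}\le2e^{-\ell/2}\le2e^{-2}.$$

This contradicts $g(0)\ge1-e^{-4}$.

So the uniform distance from $(1-r)^T$ to these polynomials is at least $e^{-\ell}$. By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ of norm one annihilates them and satisfies $\int(1-r)^Td\nu\ge e^{-\ell}$. Since $\nu$ annihilates constants, $\nu=(\pi_0-\pi_1)/2$ for probability measures $\pi_0,\pi_1$. ∎

**Parameters.** Let $\gamma=e^{-3}/2$ and

$$w=\lceil T/K\rceil,\qquad s=h+w,\qquad d=\lceil\min\{s,\ln N\}\rceil,\qquad \bar r=\gamma d/s.$$

Then $d\le s$, so $\bar r\le1$. For small $\varepsilon_0$ and large $n_0$, we have $s/T\le\varepsilon_0+2/K\le\gamma/16$. Consequently $\Lambda\ge16d$ and $\ell\le4+2d\le\Lambda/2$, so Lemma 3 applies. Put $\delta=e^{-\ell}\le e^{-4}$.

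We have $d^2/\Lambda\le2Q(s)/\gamma$ and $Q(s)\le4\max\{Q(h),Q(w)\}\le4Q(h)+16$. Hence, for an absolute constant $C_1$,

$$\delta\ge e^{-C_1(1+Q(h))}.\tag{7}$$

Require also $\varepsilon_0\le1/(8C_1)$. Then $\delta\ge e^{-C_1}N^{-1/8}$.

**Two populations.** At each step, agent $i$ requests $4$ units with probability $r_i$ and nothing otherwise. The first $\lceil N/2\rceil$ agents are *probes*, with $r_i=1/T$. In population $b\in\{0,1\}$, the other agents draw $r_i$ independently from $\pi_b$. Each $r_i$ is drawn once and governs both the history and the horizon.

**They are indistinguishable through step $w$.** By then, each agent has been observed $s$ times. For a non-probe, a given pattern with $a$ requests has probability $\int r^a(1-r)^{s-a}d\pi_b$. Expand the integrand in powers of $r$. The terms of degree at most $d$ agree in the two populations. Summing over patterns, the $\ell_1$ distance between the two laws is at most

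$$\sum_{j=d+1}^s\sum_{a=0}^j\binom sa\binom{s-a}{j-a}\bar r^j=\sum_{j=d+1}^s\binom sj(2\bar r)^j.$$

If $d=s$, this sum is empty. Otherwise $d\ge\ln N$, and $\binom sj\le(es/j)^j$ bounds the sum by

$$\sum_{j>d}(2e\gamma)^j=\sum_{j>d}e^{-2j}\le N^{-2}.$$

Thus the laws of all observations through step $w$, together with the policy's random seed, are within total variation distance $1/N$.

**Their water levels differ.** Call an agent *active* if $D_i>0$. Let $m$ be the number of active agents, and let $\alpha_b=\mathbb E_b[m]/N$. At least a third of the agents are non-probes, so Lemma 3 gives $\alpha_1-\alpha_0\ge2\delta/3$. The probes alone give $\alpha_0\ge(1-1/e)/2>0.31$. Put $\bar\alpha=(\alpha_0+\alpha_1)/2\le1$.

Let $\mathcal T_b$ be the event $|m/N-\alpha_b|\le\delta/6$. By Hoeffding's inequality,

$$\Pr\nolimits_b(\mathcal T_b^c)\le2e^{-N\delta^2/18}\le2e^{-cN^{3/4}}.$$

On $\mathcal T_b$ we have $m>N/4$, so every active agent has $A_i^\star=N/m$. Moreover,

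$$m/N\le\bar\alpha-\delta/6\ \text{ on }\mathcal T_0,\qquad m/N\ge\bar\alpha+\delta/6\ \text{ on }\mathcal T_1.\tag{8}$$

**Errors are costly.** For active agents put $v_i=A_im/N$. Let $J$ count those with $|v_i-1|\ge\delta/6$. The budget constraint gives $\sum_iv_i\le m$. On $\mathcal T_b$ it follows that

$$NL=-\sum_i\ln v_i\ge\sum_i(v_i-1-\ln v_i)\ge\frac{\delta^2}{144}J,\qquad NL'\ge\frac\delta6J.\tag{9}$$

Here we used that $v-1-\ln v$ is nonnegative, and is at least $x^2/4$ whenever $|v-1|\ge x$ with $0\le x\le1/2$.

**Errors are frequent.** Let $V$ be the set of probes that make a request in steps $1,\dots,w$. In both populations,

$$\mathbb E|V|\ge\frac N2\big(1-e^{-w/T}\big)\ge\frac N{4K}.$$

Let $V^+$ consist of the members of $V$ whose cumulative allocation after step $w$ is at least $1/\bar\alpha$, and let $V^-=V\setminus V^+$. The total variation bound gives

$$\mathbb E_1|V^+|+\mathbb E_0|V^-|\ge\frac N{4K}-1.$$

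Allocations cannot be taken back. By (8), every member of $V^+$ is therefore counted by $J$ on $\mathcal T_1$. On $\mathcal T_0$, every member of $V^-$ who makes no further request is counted by $J$. Given everything through step $w$, a probe makes no further request with probability $(1-1/T)^{T-w}\ge1/e$. For $N\ge n_0$, we obtain

$$\mathbb E_0[J\mathbb 1_{\mathcal T_0}]+\mathbb E_1[J\mathbb 1_{\mathcal T_1}]\ge\frac1e\Big(\frac N{4K}-1\Big)-4Ne^{-cN^{3/4}}\ge\frac N{12K}.$$

Hence, for some $b$ and some fixed values of $r_1,\dots,r_N$, we have $\mathbb E[J\mathbb 1_{\mathcal T_b}]\ge N/(24K)$. Both losses are nonnegative outside $\mathcal T_b$. By (9), both expected losses on this instance are at least $c\delta^2/K$, and (7) completes the proof. ∎
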